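# How many epidemics can be hidden in a nearly nonstationary process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the process $y_k=\phi_ny_{k-1}+\varepsilon_k+a_k$, $k\le n$, where the unknown coefficient $\phi_n$ tends to $1$, $\gamma_n=n(1-\phi_n)\to\infty$, and the drift $(a_k)$ is a sum of at most $K_n=o(n)$ epidemics. For one epidemic, Markevičiūtė, Račkauskas and Suquet gave conditions under which residuals can replace innovations in Hölder-type tests. We determine how far this principle extends. Let the innovations be Gaussian with unknown variance, and consider the drifts whose normalized Hölder size is at least $R_n$, where $R_n\to\infty$ and $R_n=o(\gamma_n)$. They can be detected consistently if and only if $K_n=o(\gamma_n^{8/7})$. Beyond this threshold, a size of order $\gamma_n$ is necessary and sufficient. The threshold is attained by a modified residual statistic that uses the bound $K_n$. The least squares statistic of exponent $\alpha<1/2$ fails as soon as $K_n/\gamma_n^{\alpha}\to\infty$.

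## 1 Introduction

An epidemic is an interval on which the mean of a sequence leaves its usual value. The problem of detecting one goes back to Levin and Kline [11]. Račkauskas and Suquet [15] showed that Hölder norms of partial sums detect much shorter epidemics than CUSUM statistics do. Markevičiūtė, Račkauskas and Suquet [13] carried this method over to the innovations of the process

$$y_k=\phi_ny_{k-1}+\varepsilon_k+a_k,\qquad k=1,\dots,n,\qquad y_0=0. \tag{1}$$

Here the $\varepsilon_k$ are centered and i.i.d. with variance $\sigma^2$, and $a=(a_k)$ is a deterministic drift that may depend on $n$. Throughout, the coefficient is unknown and *nearly nonstationary*:

$$\phi_n\in(0,1),\qquad \phi_n\to1,\qquad \gamma_n:=n(1-\phi_n)\to\infty .$$

The null hypothesis is $H_0:a=0$. We write $\mathbb P_{\phi,\sigma,a}$ for the law of the sample and often drop the index $n$.

Fix $\alpha\in[0,1/2)$. For $x\in\mathbb R^n$ with average $\bar x$, set

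$$\|x\|_\alpha=n^{\alpha-1/2}\max_I|I|^{-\alpha}\Big|\sum_{k\in I}x_k\Big|,\qquad T_\alpha(x)=\|x-\bar x\mathbf 1\|_\alpha ,$$

where $I$ runs over the subintervals of $\{1,\dots,n\}$. These are seminorms, and $T_\alpha(x)\le2\|x\|_\alpha\le 2\sqrt n\max_k|x_k|$. The residuals at a trial coefficient $\theta$ are

$$x_k(\theta)=y_k-\theta y_{k-1}.$$

The statistic of [13] is $T_\alpha(x(\hat\phi_n))$, where $\hat\phi_n$ is the least squares estimator. Under $H_0$ it has the same limit as $T_\alpha(\varepsilon)$ [13, Th. 2.2]. Under one epidemic of height $c$ and length $\ell$, it is consistent if

$$n^{\alpha-1/2}|c|\ell^{1-\alpha}\to\infty,\qquad c^2\ell=o(\gamma_n), \tag{2}$$

subject to further conditions on $\gamma_n$, $\ell$, the position of the epidemic and the tails [13, Lem. 3.1, Th. 3.4]. Related Hölderian limit theorems for residuals appear in [8, 12].

The first condition in (2) says that $T_\alpha(a)\to\infty$. If $\phi_n$ were known, we could compute $T_\alpha(x(\phi_n))=T_\alpha(a+\varepsilon)$, and this condition would suffice for a drift of any shape. The results of [13] thus suggest that not knowing $\phi_n$ costs nothing. We ask how many epidemics it takes to make this false for every test.

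**Definition 1.1.** Let $\mathcal E_n(K)$ be the set of drifts $\sum_{j=1}^Kc_j\mathbf 1_{I_j}$, with real $c_j$ and intervals $I_j$. Put
$$\mathcal A_n(K,R)=\{a\in\mathcal E_n(K):T_\alpha(a)\ge R\}.$$

We always assume that $K_n\to\infty$ and $K_n=o(n)$.

**Definition 1.2.** Let the innovations be Gaussian. The class $\mathcal A_n(K_n,R_n)$ is *detectable at* $(\phi_n)$ if there are tests $\Psi_n$ such that

- $\mathbb E_{\psi_n,\sigma_n,0}\Psi_n\to0$ for every nearly nonstationary $(\psi_n)$ and all $\sigma_n>0$;
- $\inf_{a\in\mathcal A_n(K_n,R_n)}\mathbb E_{\phi_n,1,a}\Psi_n\to1$.

Our main result, Corollary 3.6, states that for $R_n\to\infty$ with $R_n=o(\gamma_n)$, this class is detectable if and only if

$$K_n=o(\gamma_n^{8/7}).$$

It is always detectable when $R_n$ is of order $\gamma_n$. So the cost of not knowing the coefficient jumps from nothing to a factor $\gamma_n$.

The exponent arises as follows. A process without change, but closer to the unit root, is exactly model (1) with a random drift resembling a random walk. On a block of length $n/K$, the fluctuations of this drift have signal-to-noise ratio $\gamma/K$. A step function with few jumps can imitate three of their moments, but not the fourth. The information left in the $K$ blocks is of order $K(\gamma/K)^8$.

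It is well known that neglected changes resemble persistence; see Perron [14], Diebold and Inoue [4] and Hillebrand [7]. Vogelsang [17] studied the resulting loss of power of particular tests. Procedures for multiple changes with unknown autoregressive coefficients are given in [3, 5]. We know of no earlier result that finds the number of changes at which all tests break down in model (1).

Several of our tools are borrowed. Lemma 2.1 is a finite sample form of the fact that AR(1) plus noise is ARMA(1,1) [6]. Lower bounds by moment matching follow [1, 10], and our step functions are processes with exchangeable increments [9]. Fourth moments are used in [2] to separate sparse means from an unknown variance.

Below, $|\cdot|$ is the Euclidean norm, $(Ly)_k=y_{k-1}$, $\Delta y=y-Ly$, and $C$ denotes constants. Section 2 gives the lower bounds, and Section 3 the tests that attain the threshold. The technical proofs are in the appendices.

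## 2 Lower bounds for arbitrary tests

We need three lemmas, which are proved in Appendix A.

**Lemma 2.1.** *Let $y$ follow (1) with $a=0$ and coefficient $\psi\in(0,1)$. Let $0\le\theta<\psi$, and put*
$$d=\psi-\theta,\qquad q=\sigma^2d(1-\theta\psi)/\psi.$$
*Then $x(\theta)$ has covariance matrix $\sigma^2(\theta/\psi)\mathrm{Id}+\operatorname{Cov}(m)$, where*
$$m_k=\sum_{j\le k}\psi^{k-j}\eta_j$$
*and the $\eta_j$ are independent centered Gaussian variables with $\operatorname{Var}\eta_1=\sigma^2d/\psi$ and $\operatorname{Var}\eta_j=q$ for $j\ge2$. Moreover, $q\ge\sigma^2d^2$ and $\operatorname{Var}m_k\le q/(1-\psi)$.*

**Lemma 2.2.** *Let $X,Y$ be centered random vectors with the same mixed moments of all orders less than $r$. Suppose that, for some $s\le1/4$, both $\mathbb E|X|^k$ and $\mathbb E|Y|^k$ are at most $(s\sqrt k)^k$ for every $k\ge1$. If $\xi$ is an independent standard Gaussian vector, then*
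$$\chi^2(X+\xi\,\|\,Y+\xi)\le C_rs^{2r}.$$

**Lemma 2.3.** *For every real $z$ there are at most $6+3z^2$ real numbers $c_r$, depending measurably on $z$, such that*
$$\sum c_r=z,\qquad\sum c_r^2=1,\qquad\sum c_r^3=0.$$

**Theorem 2.4.** *Let the innovations be Gaussian, and let $1\le R_n=o(\gamma_n)$. In each of the following cases there are a nearly nonstationary sequence $(\psi_n)$ and $\sigma_n\to1$ such that the stated bound holds for all tests $\Psi_n$, with $\beta_n=\mathbb E_{\psi_n,\sigma_n,0}\Psi_n$.*

*a) If $\liminf K_n\gamma_n^{-8/7}>0$, then*
$$\inf_{a\in\mathcal A_n(K_n,R_n)}\mathbb E_{\phi_n,1,a}\Psi_n\le\beta_n+C\big(\beta_n\gamma_n^8K_n^{-7}\big)^{1/2}+o(1).$$

*b) If $K_n/(\gamma_nR_n)^2\to\infty$, the infimum is at most $\beta_n+o(1)$, even when it is restricted to drifts that vanish at all but $o(n)$ points.*

*Proof. Common part.* Take $\psi=1-g/n$ and $\sigma_n^2=\psi/\phi$, where $g\to\infty$ and $g=o(\gamma/R)$. Further conditions on $g$ will be imposed below. Lemma 2.1 with $\theta=\phi$ and $\sigma=\sigma_n$ gives

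$$q\sim\frac{\gamma^2}{n^2},\qquad\sum_j\operatorname{Var}\eta_j=O\Big(\frac{\gamma^2}n\Big),\qquad\max_k\operatorname{Var}m_k=O\Big(\frac{\gamma^2}{ng}\Big). \tag{3}$$

The map $y\mapsto x(\phi)$ is one-to-one, so we regard tests as functions of $x(\phi)$. Under $\mathbb P_{\phi,1,a}$ this vector is $a+\varepsilon$, with $\varepsilon$ standard Gaussian. Under $\mathbb P_{\psi,\sigma_n,0}$ it has the law of $m+\varepsilon$, with $m$ independent of $\varepsilon$.

We shall construct a random drift $a$, independent of $\varepsilon$, that lies in $\mathcal E_n(K)$ with probability tending to one and satisfies, for all tests,

$$\mathbb E\Psi(a+\varepsilon)\le\beta_n+(\chi_n\beta_n)^{1/2}+o(1). \tag{4}$$

Here $\chi_n=O(\gamma^8K^{-7})$ in case a), and $\chi_n=0$ in case b).

To see that this suffices, let $I=\{k:k>n/2\}$ and $v=\mathbf 1_I-(|I|/n)\mathbf 1$. For $n/2<j\le3n/4$ and large $n$, the coefficient of $\eta_j$ in $\langle v,m\rangle$ is at least
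$$\frac{1-\psi^{n/4}}{3(1-\psi)}\ge\frac n{4g}.$$
So the Gaussian variable $n^{-1/2}\langle v,m+\varepsilon\rangle$ has standard deviation at least $\gamma/(Cg)$. Its absolute value is at most $T_\alpha(m+\varepsilon)$.

Choose $R'$ with $R=o(R')$ and $R'=o(\gamma/g)$. Then $\mathbb P(T_\alpha(m+\varepsilon)<R')\to0$. Applying (4) to the test $\mathbf 1\{T_\alpha<R'\}$ gives $\mathbb P(T_\alpha(a+\varepsilon)<R')\to0$. Since $T_\alpha(\varepsilon)=O_P(1)$, we get $\mathbb P(a\in\mathcal A_n(K,R))\to1$. The infimum in the theorem is therefore at most $\mathbb E\Psi(a+\varepsilon)+o(1)$.

We shall use the standard bounds

$$d_{TV}(X+\varepsilon,Y+\varepsilon)\le\mathbb E|X-Y|,\qquad \mathbb E_P\Psi\le\mathbb E_Q\Psi+\big(\chi^2(P\|Q)\,\mathbb E_Q\Psi\big)^{1/2}, \tag{5}$$

the first for any pair $(X,Y)$ independent of $\varepsilon$.

*Case a).* Require also $g=o(\gamma^{1/7})$, and let $N=\lfloor K/20\rfloor$. Put $J_0=\{1\}$, and split $\{2,\dots,n\}$ into consecutive cells $J_1,\dots,J_N$ of lengths between $n/(2N)$ and $2n/N$. Write $k'$ for the first point of the cell containing $k$.

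We have $m=w-u$, where
$$w_k=\sum_{j\le k}\eta_j,\qquad u_k=\sum_j\big(1-\psi^{(k-j)_+}\big)\eta_j.$$
Define $u^*_k=\sum_j(1-\psi^{(k'-j')_+})\eta_j$ and $m^*=w-u^*$. Corresponding coefficients of $u_k$ and $u^*_k$ differ by at most $(1-\psi)2n/N=2g/N$. By (3),

$$\mathbb E|m-m^*|^2=O(g^2\gamma^2/N^2)\to0. \tag{6}$$

Let $\mathcal G$ be the $\sigma$-field generated by the cell sums $D_i=\sum_{j\in J_i}\eta_j$. The vector $u^*$ is $\mathcal G$-measurable and constant on cells. Consider a cell $J_i$, $i\ge1$, of length $b$, and number its points $k=1,\dots,b$. On this cell,

$$m^*_k=\mu_i+D_ik/b+Y_k,$$

where $\mu_i$ is $\mathcal G$-measurable and $Y$ is a Gaussian bridge with

$$\mathbb EY_jY_k=qb\Big(\frac{j\wedge k}b-\frac{jk}{b^2}\Big).$$

The bridges are independent of one another and of $\mathcal G$.

The variables $z_i=D_i/\sqrt{q|J_i|}$, $i\ge1$, are i.i.d. standard Gaussian. Take the numbers $c_r$ of Lemma 2.3 for $z=z_i$, and independent points $t_r$ uniform on $\{1,\dots,b\}$. Define on $J_i$

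$$a_k=\mu_i+\sqrt{qb}\sum_rc_r\mathbf 1\{t_r\le k\}. \tag{7}$$

Do this independently in each cell, and put $a_1=m_1^*$. The drift $a$ has at most $1+\sum_i(7+3z_i^2)$ constant pieces. By the law of large numbers this is at most $K$ with probability tending to one.

Since $\sum c_r=z_i$, formula (7) reads $a_k=\mu_i+D_ik/b+X_k$, where

$$X_k=\sqrt{qb}\sum_rc_r\big(\mathbf 1\{t_r\le k\}-k/b\big).$$

Condition on $\mathcal G$. The vector $X$ is centered. It has the covariance of $Y$, because $\sum c_r^2=1$. All its third moments vanish, because $\sum c_r^3=0$.

By Hoeffding's inequality, the $L^l$ norm of each $X_k$ is at most $C\sqrt{lqb}$, and the same holds for $Y_k$. By Minkowski's inequality, $X$ and $Y$ satisfy the moment bound of Lemma 2.2 with $s=Cb\sqrt q=O(\gamma/N)$, which tends to zero. We apply that lemma with $r=4$.

The quantity $1+\chi^2$ is multiplicative over independent cells, and $\chi^2$ is jointly convex. Removing the conditioning, we obtain

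$$\chi^2(a+\varepsilon\,\|\,m^*+\varepsilon)\le\exp\big(CN(\gamma/N)^8\big)-1=O(\gamma^8K^{-7}).$$

Together with (5) and (6), this gives (4).

*Case b).* We can choose $g$ so that also $\gamma^2/\sqrt K=o(g)$, and then $p\to0$ so that $\gamma^4/(g^2Kp^4)\to0$. Split $\{1,\dots,n\}$ into $K$ cells $J_i$ of length at most $2n/K$, and now let $m^*_k=m_{k'}$. By Lemma 2.1,
$$\mathbb E(m_{k+l}-m_k)^2\le(1-\psi^l)^2\frac q{1-\psi}+lq\le2lq.$$
Hence $\mathbb E|m-m^*|^2=O(\gamma^2/K)\to0$.

On each cell, independently, put $a=m^*/p$ with probability $p$, and $a=0$ otherwise. Then $a\in\mathcal E_n(K)$, and its support has at most $\sqrt p\,n$ points with probability tending to one.

Given $m$, the restriction of $a-m^*$ to $J_i$ is centered. Its norm is at most $s_i=|J_i|^{1/2}|m_{k'}|/p$, where $k\in J_i$. By (3),
$$\mathbb E\sum_is_i^4=O\big(\gamma^4/(g^2Kp^4)\big)\to0.$$
By Lemma 2.2 with $Y=0$ and $r=2$, the conditional $\chi^2$ divergence of $a+\varepsilon$ from $m^*+\varepsilon$ tends to zero in probability. So $d_{TV}(a+\varepsilon,m+\varepsilon)\to0$, which is (4). ∎

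The hidden epidemics need not be individually weak. Suppose that $\alpha>1/8$, $K\asymp\gamma^{8/7}$ and $g\le\log\gamma$, and fix a cell in the second half of the sample. In probability, the first piece of (7) has height of order $\gamma/\sqrt{ng}$ and length of order $n/K$. The two expressions in (2) are then of orders $\gamma^{(8\alpha-1)/7}/\sqrt g$ and $\gamma^{6/7}/g$. Taken alone, this piece satisfies both conditions in (2).

In case a) the epidemics are adjacent and fill the sample. Case b) shows that hiding remains possible when the usual state prevails almost all the time; we do not claim that its condition is sharp. If $\gamma_n=o(\sqrt n)$, both bounds also hold with $\sigma_n=1$, since $d_{TV}(\mathbb P_{\psi,\sigma_n,0},\mathbb P_{\psi,1,0})=O(\gamma_n/\sqrt n)$.

## 3 Consistency of modified test statistics

In this section the innovations need not be Gaussian. We assume that $\varepsilon_1/\sigma$ has a fixed law and that

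$$\mathbb E\varepsilon_1^8<\infty,\qquad\lim_{t\to\infty}t^{2/(1-2\alpha)}\,\mathbb P(|\varepsilon_1|>t)=0. \tag{8}$$

By [16], or Donsker's theorem if $\alpha=0$, the polygonal partial sums of $\varepsilon/(\sigma\sqrt n)$ converge to a Brownian motion $W$ in the separable Hölder space $\mathrm H^o_\alpha$. In particular, $T_\alpha(\varepsilon)/\sigma$ converges in distribution to $T_{\alpha,\infty}(W)$, the $\alpha$-Hölder norm of the Brownian bridge.

The least squares statistic breaks down long before the threshold of Theorem 2.4. The following result, and the two lemmas after it, are proved in Appendix B.

**Proposition 3.1.** *Assume (8) and $K_n\gamma_n^{-\alpha}\to\infty$. There are drifts $a\in\mathcal E_n(K_n)$ such that $T_\alpha(a)\to\infty$, while $T_\alpha(x(\hat\phi_n))\to0$ in probability.*

We therefore replace $\hat\phi_n$ by a set of plausible coefficients. Let $b=4\lfloor n/(64K)\rfloor$ and $N=\lfloor n/b\rfloor$, so that $b\to\infty$ and $16K\le N\sim16K$. Define two unit vectors in $\mathbb R^b$, both with zero sum:

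$$h=b^{-1/2}(\underbrace{1,\dots,1}_{b/2},\underbrace{-1,\dots,-1}_{b/2}),\qquad h'_k=b^{-1/2}(-1)^k.$$

For $i=1,\dots,N$ put

$$U_i(\theta)=\sum_{k=1}^bh_k\,x_{(i-1)b+k}(\theta),\qquad V_i(\theta)=\sum_{k=1}^bh'_k\,x_{(i-1)b+k}(\theta).$$

A bar will denote an average over $i$. Let $\kappa(\theta)=\overline{U^4}-3(\overline{U^2})^2$.

Fix $\lambda_n\to\infty$, as slowly as desired, with $\lambda_n=o(K^{1/4})$. Let $\mathcal C_n$ be the set of $\theta\in[0,1]$ such that $n(1-\theta)\ge\lambda_nK^{7/8}$ and

$$\overline{U^2}-\overline{V^2}\le\sqrt{\kappa(\theta)_+}+\lambda_nK^{-1/4}\,\overline{U^2}. \tag{9}$$

A step function can inflate the variance of the $U_i$ only by creating kurtosis. Condition (9) discards the coefficients whose excess variance cannot be explained in this way.

We estimate the variance by

$$\hat\sigma^2=\min_{0\le\theta\le1}\ \min_{|S|\le2K}\ \frac1{n(1+\theta^2)}\sum_{k\in\{2,\dots,n\}\setminus S}\big(x_k(\theta)-x_{k-1}(\theta)\big)^2.$$

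Our two statistics are

$$\widetilde T_n=\hat\sigma^{-1}\sup_{\theta\in\mathcal C_n}T_\alpha(x(\theta)),\qquad \widetilde D_n=\hat\sigma^{-1}\|\Delta y\|_\alpha.$$

An empty supremum is $0$, and both statistics are $\infty$ if $\hat\sigma=0$. They are scale invariant and use only the data, $\alpha$, $K_n$ and $\lambda_n$.

**Lemma 3.2.** *Assume (8). Under $H_0$, $\|\Delta y\|_\alpha\to0$ and $\hat\sigma\to\sigma$ in probability. Under any sequence of drifts in $\mathcal E_n(K_n)$, $\hat\sigma\le\sigma+o_P(1)$.*

**Lemma 3.3.** *Assume (8), and assume that*
$$\mathbb E\varepsilon_1^4=3\sigma^4\qquad\text{or}\qquad K_n=O(n^{2/3}). \tag{10}$$

*a) Suppose that $H_0$ holds with coefficient $\psi_n$, and let $\delta>0$. With probability tending to one, every $\theta\in\mathcal C_n$ satisfies $1-\theta\le(1+\delta)(1-\psi_n)$.*

*b) If $a\in\mathcal E_n(K_n)$ and $\gamma_n\ge\lambda_nK_n^{7/8}$, then $\mathbb P(\phi_n\in\mathcal C_n)\to1$.*

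**Theorem 3.4.** *Assume (8) and (10).*

*a) Under $H_0$, $\widetilde T_n\le T_\alpha(\varepsilon)/\sigma+o_P(1)$. Hence, for every $t$,*
$$\limsup_n\mathbb P(\widetilde T_n\ge t)\le\mathbb P(T_{\alpha,\infty}(W)\ge t).$$

*b) If $\gamma_n\ge\lambda_nK_n^{7/8}$, then for every $\delta>0$, uniformly in $a\in\mathcal E_n(K_n)$,*
$$\mathbb P\big(\widetilde T_n\ge(1-\delta)\,T_\alpha(a+\varepsilon)/\sigma\big)\to1.$$

*Proof.* Under $H_0$ with coefficient $\psi$ we have
$$x(\theta)=\rho\,\varepsilon+(1-\rho)\Delta y,\qquad\rho=\frac{1-\theta}{1-\psi}.$$
Let $0<\delta\le1$. By Lemma 3.3 a), with probability tending to one,

$$\sup_{\theta\in\mathcal C_n}T_\alpha(x(\theta))\le(1+\delta)T_\alpha(\varepsilon)+2\|\Delta y\|_\alpha.$$

Part a) follows from Lemma 3.2, since $\delta$ is arbitrary.

For b), use $x(\phi_n)=a+\varepsilon$, Lemma 3.3 b) and the last assertion of Lemma 3.2. These hold along every sequence of drifts, which gives the uniformity. ∎

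Thus the critical values of [13] can be kept. Under the alternative, $\widetilde T_n$ is asymptotically at least as large as the statistic computed with the true coefficient and variance. The next result covers drifts with more epidemics.

**Theorem 3.5.** *Assume (8). Under $H_0$, $\widetilde D_n\to0$ in probability. For every $c>0$, uniformly in $a\in\mathcal A_n(K_n,c\gamma_n)$, we have $\mathbb P(\widetilde D_n>c/(3\sigma))\to1$.*

*Proof.* The first claim follows from Lemma 3.2. For the second, note that $a+\varepsilon=\Delta y+(1-\phi)Ly$ and $\|Ly\|_\alpha\le\sqrt n\max_k|y_k|\le n\|\Delta y\|_\alpha$. Therefore

$$c\gamma\le T_\alpha(a)\le T_\alpha(\varepsilon)+2(1+\gamma)\|\Delta y\|_\alpha.$$

So $\|\Delta y\|_\alpha\ge c/2-o_P(1)$, while $\hat\sigma\le\sigma+o_P(1)$. ∎

**Corollary 3.6.** *Let the innovations be Gaussian, let $(\phi_n)$ be nearly nonstationary, and let $K_n\to\infty$, $K_n=o(n)$.*

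*a) If $R_n\to\infty$ and $R_n=o(\gamma_n)$, then $\mathcal A_n(K_n,R_n)$ is detectable at $(\phi_n)$ if and only if $K_n=o(\gamma_n^{8/7})$.*

*b) If $\liminf R_n/\gamma_n>0$, it is detectable.*

*Proof.* Gaussian innovations satisfy (8) and (10). If $K_n=o(\gamma_n^{8/7})$, choose $\lambda_n\le\gamma_nK_n^{-7/8}$ and reject when $\widetilde T_n>\sqrt{R_n}$. By Theorem 3.4, the size tends to $0$ and the power tends uniformly to $1$.

Otherwise Theorem 2.4 a) applies along a subsequence. Along it, any tests with size tending to $0$ have worst-case power tending to $0$. Part b) follows from Theorem 3.5. ∎

## A Proofs of the lemmas of Section 2

### A.1 Proof of Lemma 2.1

We may take $\sigma=1$. Then $x_k=x_k(\theta)=\varepsilon_k+dy_{k-1}$. Put $v_j=d/\psi+d^2\mathbb Ey_{j-1}^2$. We have $\mathbb Ex_j^2=\theta/\psi+v_j$, and for $k>j$,

$$\mathbb Ex_jx_k=d\psi^{k-1-j}\,\mathbb Ex_jy_j=d\psi^{k-1-j}\big(1+d\psi\,\mathbb Ey_{j-1}^2\big)=\psi^{k-j}v_j.$$

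Moreover $v_1=d/\psi$, and
$$v_{j+1}-\psi^2v_j=(1-\psi^2)d/\psi+d^2=q.$$
Hence $v_j=\operatorname{Var}m_j$, and the covariance identity follows.

Finally, $1-\theta\psi\ge\max(d,1-\psi)$. This gives $q\ge d^2$ and $v_1\le q/(1-\psi)$. The latter bound passes to every $v_j$ by induction. ∎

### A.2 Proof of Lemma 2.2

With respect to the law of $\xi$, the vector $X+\xi$ has density $f_X(x)=\mathbb E\exp(\langle x,X\rangle-|X|^2/2)$. Taking $X$ and $Y$ independent, we have

$$\mathbb Ef_X(\xi)f_Y(\xi)=\mathbb Ee^{\langle X,Y\rangle}=\sum_{k\ge0}\frac{\langle\mathbb EX^{\otimes k},\mathbb EY^{\otimes k}\rangle}{k!}.$$

The expansion is justified by $\mathbb E|X|^k\,\mathbb E|Y|^k/k!\le(es^2)^k$. The same formula holds for $f_X^2$ and $f_Y^2$, so

$$\mathbb E\big(f_X(\xi)-f_Y(\xi)\big)^2=\sum_{k\ge r}\frac{|\mathbb EX^{\otimes k}-\mathbb EY^{\otimes k}|^2}{k!}\le4\sum_{k\ge r}(es^2)^k.$$

By Jensen's inequality, $f_Y\ge\exp(-\mathbb E|Y|^2/2)\ge e^{-s^2}$. The lemma follows. ∎

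### A.3 Proof of Lemma 2.3

Let $M=1+\lfloor3z^2\rfloor$ and $c=z(6M^2)^{-1/3}$. Take $M$ copies of $z/M$, together with $c$, $c$ and $-2c$. Their sum is $z$, and the sum of their cubes is $z^3/M^2-6c^3=0$. The sum of their squares is
$$z^2/M+6^{1/3}z^2M^{-4/3}\le3z^2/M\le1.$$
Adding a suitable pair of opposite numbers brings it to $1$. ∎

## B Proofs of the consistency lemmas and of Proposition 3.1

By scaling, we take $\sigma=1$ throughout.

### B.1 Proof of Lemma 3.2

Assume $H_0$ with coefficient $\psi$. Let $S_k=\varepsilon_1+\dots+\varepsilon_k$, with $S_k=0$ for $k\le0$. Then

$$y_k=\sum_{j\ge1}(1-\psi)\psi^{j-1}(S_k-S_{k-j}).$$

Put $\omega(j)=n^{\alpha-1/2}\max_{|I|\le j}|I|^{-\alpha}|\sum_{k\in I}\varepsilon_k|$. The expression $S_{k+l}-S_{k+l-j}-S_k+S_{k-j}$ is a difference of two sums over intervals of length at most $\min(j,l)$. Hence, for every $\delta>0$,

$$\|\Delta y\|_\alpha\le2\sum_{j\ge1}(1-\psi)\psi^{j-1}\omega(j)\le2\omega(\delta n)+2\psi^{\lfloor\delta n\rfloor}\omega(n).$$

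The last term is $o_P(1)$, because $n(1-\psi)\to\infty$. Tightness in $\mathrm H_\alpha^o$ gives $\lim_{\delta\to0}\limsup_n\mathbb P(\omega(\delta n)>t)=0$ for every $t>0$. So $\|\Delta y\|_\alpha\to0$ in probability.

Next, $x_k(\theta)-x_{k-1}(\theta)=\Delta y_k-\theta\Delta y_{k-1}$, and

$$\mathbb E|\Delta y-\varepsilon|^2=(1-\psi)^2\,\mathbb E|Ly|^2\le n(1-\psi)=o(n). \tag{11}$$

Uniformly in $\theta\in[0,1]$, we have $n^{-1}\sum_k(\varepsilon_k-\theta\varepsilon_{k-1})^2\to1+\theta^2$ in probability. By the Cauchy–Schwarz inequality, removing $2K$ terms changes the sum by at most $C(K\sum_k\varepsilon_k^4)^{1/2}=o_P(n)$. Hence $\hat\sigma\to1$.

If $a\in\mathcal E_n(K)$, take $\theta=\phi_n$ and let $S$ be the set of jumps of $a$, which has at most $2K$ points. This gives
$$\hat\sigma^2\le\frac{\sum_{k\ge2}(\varepsilon_k-\varepsilon_{k-1})^2}{n(1+\phi_n^2)}=1+o_P(1).\qquad∎$$

### B.2 Proof of Lemma 3.3 a)

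Let $\nu=\mathbb E\varepsilon_1^4-3$. By (10), $|\nu|/b=O(K^{-1/2})$. For $0\le\theta<\psi$ put

$$d=\psi-\theta,\qquad\Lambda=\sum_{l=0}^{b-1}\psi^l,\qquad s=d\Lambda.$$

Note that $\Lambda\ge\frac12\min(b,(1-\psi)^{-1})\to\infty$. None of the $O_P$ terms below depends on $\theta$.

*Fluctuations.* With $t=(i-1)b$, we have $U_i=A_i+sB_i$, where

$$A_i=\sum_{k=1}^bh_k\varepsilon_{t+k},\qquad B_i=\Lambda^{-1}\sum_{k=1}^bh_ky_{t+k-1}$$

do not depend on $\theta$. Put $r_0=1$ and $r_l=(1-\psi^b)\psi^{b(l-1)}$ for $l\ge1$, so that $\sum_{l\ge0}r_l=2$. We have

$$\Big|\sum_kh_k\psi^{k-1}\Big|\le b^{-1/2}(1-\psi^b)\Lambda.$$

It follows that the innovations of block $i-l$ enter $B_i$ with coefficients that do not depend on $i$ and are bounded by $b^{-1/2}r_l$. The same statements hold with $h'$ in place of $h$.

By Rosenthal's inequality, the contribution of block $i-l$ to $A_i$ or $B_i$ has $L^8$ norm at most $Cr_l$. Let $F$ be a monomial of degree at most four. By Hölder's inequality, resampling block $j$ changes $F(A_i,B_i)$ by at most $Cr_{i-j}$ in $L^2$. It therefore changes $\sum_iF(A_i,B_i)$ by at most $C$. The Efron–Stein inequality gives $\operatorname{Var}\overline{F(A,B)}\le C/N$. Consequently,

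$$\overline{U^k}=\overline{\mathbb EU^k}+(1+s)^k\,O_P(K^{-1/2}),\qquad k=2,4, \tag{12}$$

and likewise for $V$.

*Kurtosis.* Let $v_i=\mathbb EU_i^2$, so that $v_i\le C(1+s)^2$. Since $U_i$ is a linear form in the innovations, the bounds on its coefficients give
$$|\mathbb EU_i^4-3v_i^2|\le2|\nu|(1+s)^4/b.$$
They also give $0\le v_N-v_i\le s^2\sum_{l\ge i}r_l^2\le s^2r_i$. Hence $0\le\overline{v^2}-(\bar v)^2\le s^4/N$. With (12), we obtain

$$|\kappa(\theta)|\le(1+s)^4\,O_P(K^{-1/2}). \tag{13}$$

*Excess variance.* By Lemma 2.1,
$$\mathbb EU_i^2-\mathbb EV_i^2=\operatorname{Var}\langle h,m^{(i)}\rangle-\operatorname{Var}\langle h',m^{(i)}\rangle,$$
where $m^{(i)}$ is the $i$th block of $m$.

For $b/2<j\le3b/4$, the coefficient of $\eta_{t+j}$ in $\langle h,m^{(i)}\rangle$ has absolute value at least $b^{-1/2}\Lambda/4$. So the first variance is at least $q\Lambda^2/64$.

Now express $\langle h',m^{(i)}\rangle$ through $m_{t+1}$ and $\eta_{t+2},\dots,\eta_{t+b}$. The squared coefficient of $m_{t+1}$ is at most $(1-\psi^b)/b\le1-\psi$. The other squared coefficients are at most $1/b$. So the second variance is at most $2q$. Since $q\ge d^2$ and $\Lambda\to\infty$, for large $n$

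$$\mathbb EU_i^2-\mathbb EV_i^2\ge s^2/100. \tag{14}$$

*Conclusion.* Suppose that $1-\theta>(1+\delta)(1-\psi)$ and $n(1-\theta)\ge\lambda_nK^{7/8}$. Then $d\ge\delta(1-\psi)$ and $d\ge\delta(1-\theta)/(1+\delta)$. With constants depending on $\delta$,

$$s\ge C^{-1}\min\big(1,b(1-\theta)\big)\ge C^{-1}\min\big(1,\lambda_nK^{-1/8}\big).$$

Divide (9) by $(1+s)^2$. By (12) and (14), its left side is at least
$$C^{-1}\min(1,\lambda_n^2K^{-1/4})-O_P(K^{-1/2}).$$
By (12) and (13), its right side is $O_P(\lambda_nK^{-1/4})$. Since $\lambda_n\to\infty$ and $\lambda_nK^{-1/4}\to0$, with probability tending to one (9) fails for all such $\theta$ simultaneously. ∎

### B.3 Proof of Lemma 3.3 b)

At $\theta=\phi_n$ we have $U_i=\mu_i+\xi_i$, where the $\mu_i$ are deterministic. The $\xi_i$ are i.i.d. and symmetric, each being a difference of two i.i.d. sums. They satisfy
$$\mathbb E\xi_i^2=1,\qquad\mathbb E\xi_i^4=3+\nu/b,\qquad\mathbb E\xi_i^8\le C.$$

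Put $M_2=\overline{\mu^2}$ and $M_4=\overline{\mu^4}$. Since $h$ has zero sum, $\mu_i=0$ unless $a$ jumps inside block $i$. This happens for at most $2K\le N/8$ blocks, so the Cauchy–Schwarz inequality gives

$$M_4\ge8M_2^2. \tag{15}$$

We have $\operatorname{Var}U_i^2\le C(1+\mu_i^2)$, $\operatorname{Var}U_i^4\le C(1+\mu_i^6)$ and $\sum_i\mu_i^6\le(NM_4)^{3/2}$. Chebyshev's inequality and (10) yield

$$\overline{U^2}=1+M_2+O_P\big(K^{-1/2}(1+M_2)^{1/2}\big), \tag{16}$$

$$\overline{U^4}=3+6M_2+M_4+O_P\big(K^{-1/2}+K^{-1/4}M_4^{3/4}\big).$$

Since $(1+M_2)^{3/2}\le C(1+M_4^{3/4})$, it follows that

$$\kappa(\phi_n)=M_4-3M_2^2+O_P\big(K^{-1/2}+K^{-1/4}M_4^{3/4}\big).$$

By Young's inequality, the error term is at most $M_4/2+O_P(K^{-1/2})$ in absolute value. With (15), we get $\kappa(\phi_n)\ge M_2^2-O_P(K^{-1/2})$. Hence

$$M_2\le\sqrt{\kappa(\phi_n)_+}+O_P(K^{-1/4}).$$

The analogue of (16) for $V$ implies $\overline{V^2}\ge1-O_P(K^{-1/2})$, whatever the drift. Also, $\overline{U^2}/(1+M_2)\to1$ in probability. Therefore

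$$\overline{U^2}-\overline{V^2}\le M_2+(1+M_2)\,O_P(K^{-1/2})\le\sqrt{\kappa(\phi_n)_+}+O_P(K^{-1/4})\,\overline{U^2}.$$

Since $\lambda_n\to\infty$, inequality (9) holds with probability tending to one. ∎

### B.4 Proof of Proposition 3.1

Decreasing $K$ if necessary, assume $K\le\gamma$. Fix an integer $j\ge1$, and let

$$f(t)=j^{-1/2}\sin(2\pi jt),\qquad F_k=\sqrt n\,f(k/n),\qquad a_k=(1-\phi)\sqrt n\,f\big(\lceil Kk/n\rceil/K\big).$$

Then $a\in\mathcal E_n(K)$, and $T_\alpha(a)/\gamma$ converges to the $\alpha$-Hölder seminorm of the primitive of $f$, which is positive. The $O$ terms below may depend on $j$.

Write $y=z+\tau$, where $z$ is the process without drift and $\tau_k=\phi\tau_{k-1}+a_k$, $\tau_0=0$. The difference $e=\tau-F$ satisfies

$$e_k-\phi e_{k-1}=a_k-(1-\phi)F_k-\phi\,\Delta F_k=O\big((1-\phi)\sqrt n/K\big).$$

So $\max|e_k|=O(\sqrt n/K)$ and $\max|\Delta e_k|=O(\gamma/(K\sqrt n))$. Interpolating these bounds gives $\|\Delta e\|_\alpha=O(\gamma^\alpha/K)\to0$. By Lemma 3.2 applied to $z$,

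$$\|\Delta y-\Delta F\|_\alpha=o_P(1),\qquad\max_k|y_k-F_k|=o_P(\sqrt n). \tag{17}$$

With $a_0=0$, we have $\sum_k|\Delta\tau_k|\le(1-\phi)^{-1}\sum_k|\Delta a_k|=O(\sqrt n)$. Since $\max|\Delta\tau_k|=O(\gamma/(K\sqrt n))$, this gives $|\Delta\tau|^2=O(\gamma/K)=o(n)$. By (11), $|\Delta y|^2/n\to1$ in probability. Using (17) and $f(1)=0$, we obtain

$$n(1-\hat\phi_n)=\frac{n\,(|\Delta y|^2-y_n^2)}{2|Ly|^2}\ \xrightarrow{\ P\ }\ \frac1{2\int_0^1f^2}=j.$$

Finally, $x(\hat\phi_n)=\Delta y+(1-\hat\phi_n)Ly$. The $\alpha$-Hölder seminorms of $f$ and of its primitive are at most $Cj^{\alpha-1/2}$ and $Cj^{\alpha-3/2}$, with an absolute constant $C$. Hence (17) yields

$$T_\alpha(x(\hat\phi_n))\le2\|\Delta F\|_\alpha+\frac{2j}n\|LF\|_\alpha+o_P(1)\le Cj^{\alpha-1/2}+o_P(1).$$

Letting $j=j_n$ tend to infinity slowly enough completes the proof. ∎
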